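# A Hierarchy of Gradient Steps for Learning Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely and Malach showed that a single gradient step can give a neural network features that are exponentially better than any fixed embedding. We ask whether the second step, or the thousandth, can be worth as much, and show that it can. For every $r\ge 2$, up to an exponential bound, we construct nearly uniform distributions labeled by sparse parities with two properties. A small, randomly initialized depth-two network has zero error after $r$ steps of gradient descent. After $r-1$ steps, every model of any architecture is near chance, unless its size or its precision is exponential. Fitting the best linear predictor, of any norm, on top of what it has learned does not help. Our network needs gradients of accuracy only $r^{-1/2}/\mathrm{poly}(n)$, and this dependence on $r$ is optimal.

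## 1 Introduction

Much of what we can prove about feature learning concerns the first step of training. An early example is the work of Daniely and Malach [11] on sparse parities. Their first gradient step erases the random weights and replaces them with weights that point at the parity bits. The rest of training essentially fits a linear classifier to the resulting features. Since no fixed embedding of polynomial size and norm can replace these features, one step is exponentially stronger than none.

This leaves the role of the later steps unclear. A gradient of a large model contains a great many statistics of the data. One might hope that whatever a small network discovers in many steps, a larger or better designed model discovers in a few. Training time could then be traded for model size.

Is the gap between zero steps and one step special? We show that the same gap appears between every two consecutive numbers of steps. The targets are again noiseless sparse parities, and the algorithm is the erasing step of [11], repeated $r$ times on the first layer. After step $r$ the network classifies every input correctly, although its output weights are still the random signs it started with. In contrast, $r-1$ steps are useless for every architecture and update rule within an exponential budget. We also give a version without weight decay, and determine how high the hierarchy extends for a given gradient accuracy.

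### 1.1 Related Work

Separations between learned and fixed features were strengthened in [19, 5], and the effect of one large step is analyzed in [4, 8]. Designing the input distribution to help gradient descent is studied systematically in [21]. The closest works on several steps are those of Dandi et al. [9] and Moniri and Hassani [22]. The former shows that further steps reveal further directions of a Gaussian multi-index target, in the manner of the staircase functions of [2]. The latter compares two steps with one at linear width. These analyses fix the architecture and a polynomial scaling of its resources. Our gap is exponential, holds against all architectures, and occurs at every $r$, including $r$ far larger than the dimension.

Round complexity has also been studied for statistical queries and local privacy. Kasiviswanathan et al. [17] separate one round from two using masked parities, and Daniely and Feldman [10] give distribution-free lower bounds for non-interactive learning. Joseph, Mao and Roth [15] use pointer chasing to separate every two consecutive numbers of rounds of locally private protocols. We borrow both masking and pointer chasing, as well as the orthogonality argument of [6]. The upper bounds in [15, 17] are protocols written for the problem. Here the pointers are followed by gradient descent on a generic network, without losing a single round, and the lower bound survives an optimal linear readout.

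The hinge-loss lower bounds of [11, 20] restrict the norm of the readout, while the dimension bounds of [16] concern the squared loss. We remove the norm restriction by a reweighting in the spirit of [13, 7]. Our first step uses the observation of [1] that a neuron with random sign weights correlates with the full parity. Theorem 4 applies a known multiplicative weights argument [14, 12].

## 2 Problem Setting

Let $\mathcal X=\{\pm1\}^n$ and $\mathcal Y=\{\pm1\}$, and let $U$ be the uniform distribution on $\mathcal X$. For $S\subseteq[n]$ write $f_S(x)=\prod_{j\in S}x_j$. The hinge loss is $\ell(y,\hat y)=\max\{1-y\hat y,0\}$, and $L_{\mathcal D}(g)=\mathbb E_{\mathcal D}\,\ell(y,g(x))$. Unmarked norms are Euclidean. Throughout,
$$4\mid n,\qquad k\equiv1 \pmod 4,\qquad k_0\le k\le n^{1/20},\qquad 2\le r\le n^{k/20},$$
where $k_0$ is a sufficiently large universal constant. We use inequalities that hold for large $k$ without comment, and do not optimize exponents.

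For even $d$, let $P_d(m)$ be the probability that $d$ uniform signs sum to $2m$. We have $P_d(0)\ge1/\sqrt{2d}$, and for $|m|\le d/2$,
$$\pi_d(m):=\frac{P_d(m)}{P_d(0)}=\prod_{j=1}^{|m|}\Big(1-\frac{2j-1}{d/2+j}\Big)\in\Big[1-\frac{2m^2}{d},\,1\Big].\tag{1}$$

**The family $\mathcal F_r$.** Put $K=4k^5$. A *key* is a vector in $\{-1,0,1\}^n$ with $K$ nonzero entries. A *chain* consists of keys $v_1,\dots,v_{r-1}$ and the indicator vector $v_r$ of a set $A$ of size $k$. We require the support $S_t$ of $v_t$ to lie in $\{j: j\equiv t \pmod 2\}$, so that consecutive supports are disjoint. In a *random chain*, the $v_t$ are independent and uniform subject to these rules.

Set $v_0=(1,\dots,1)$, $S_0=[n]$ and $\chi_t(x)=\prod_{j\in S_t}v_{t,j}x_j$. Define
$$h=\sum_{t=0}^{r-1}h_t,\qquad h_t(x)=\frac{\chi_t(x)\,\langle v_{t+1},x\rangle}{P_{|S_t|}(0)},\qquad \gamma=\frac1{n^3\sqrt r}.$$
Thus $h_t$ displays $v_{t+1}$, masked by the parity of $v_t$. The absolute values of the coefficients of $h_t$ sum to at most $K\sqrt{2n}\le n$. A chain is *admissible* if

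1. $|S_{t'}\setminus S_t|\ge3$ for all distinct $t'\in[r]$ and $t\in[r-1]$;
2. $|\gamma h(x)|\le1/n$ for all $x$.

**Lemma 1.** *A random chain is admissible with probability at least $1/2$.*

An admissible chain defines a distribution $\mathcal D$: draw $x$ with probability $2^{-n}(1+\gamma f_A(x)h(x))$ and set $y=f_A(x)$. These probabilities sum to one because all monomials of $h$ have degree above $k$. Let $\mathcal F_r$ be the family of these distributions. Every input has probability within a factor $1\pm1/n$ of uniform, and for every function $\phi$,
$$\mathbb E_{\mathcal D}[y\,\phi(x)]=\mathbb E_U[(f_A+\gamma h)\,\phi].\tag{2}$$

**The training algorithm.** As in [11], we use the ReLU6 activation $\sigma(z)=\min\{\max\{z,0\},6\}$, with $\sigma'$ the indicator of $(0,6)$. The network is
$$g^{(t)}(x)=\sum_{i=1}^q u_i\,\sigma\big(\langle w_i^{(t)},x\rangle+b_i\big).$$
We draw $w_i^{(0)}\in\{\pm3\}^n$, $b_i\in[-6k,6k]$ and $u_i\in\{\pm\frac1{7q}\}$ uniformly and independently. Only the $w_i$ are trained:
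$$w_i^{(t)}=w_i^{(t-1)}-\eta\Big(\nabla_{w_i}L_{\mathcal D}(g^{(t-1)})+2\lambda w_i^{(t-1)}+e_i^{(t)}\Big).$$
The errors $e_i^{(t)}$ are arbitrary subject to $\|e_i^{(t)}\|_\infty\le\tau$. We call $\tau$ the *accuracy*.

**Methods with few rounds.** A statistical query [18] is a function $\phi:\mathcal X\times\mathcal Y\to[-1,1]$. A *valid* answer is a number within $\tau$ of $\mathbb E_{\mathcal D}\phi$. In each *round*, a method submits a list of queries and then receives all the answers. It may use randomness and unlimited computation between rounds.

One gradient step on any model with bounded or clipped per-example gradients is one round, with one query per parameter. This remains true with momentum or adaptive step sizes. Hessian entries can be queried in the same round.

## 3 Main Result

We first state the hardness of $\mathcal F_r$ for $r-1$ rounds.

**Theorem 1.** *Consider a method with at most $r-1$ rounds, at most $n^{k/6}$ queries, and accuracy $\tau\ge n^{-k/6}$. There are $\mathcal D\in\mathcal F_r$ and a valid way of answering its queries such that, with probability at least $1-1/n$:*

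*(a) if the method outputs a classifier $\hat f:\mathcal X\to\mathcal Y$, then $\Pr_{\mathcal D}[\hat f(x)\ne y]\ge\frac12-\frac1n$;*

*(b) if it outputs an embedding $\Psi:\mathcal X\to\mathbb R^N$ with $N\le n^{k/6}$, then*
$$\inf_{w\in\mathbb R^N}L_{\mathcal D}\big(\langle w,\Psi(\cdot)\rangle\big)\ge1-\frac2n.$$

*The same holds if each answer is the true expectation plus independent $\mathcal N(0,\tau^2)$ noise.*

The zero predictor has loss $1$. The embedding in (b) may contain all hidden units and all tangent features at all checkpoints. One more step changes the picture completely.

**Theorem 2.** *Let $\delta\in(0,1)$ and $q\ge Ck^2\log(k/\delta)$, for a universal constant $C$. Take $\eta=21q/\gamma$, $\lambda=1/(2\eta)$ and $\tau\le1/(qn^5\sqrt r)$. With probability at least $1-\delta$ over the initialization, for every $\mathcal D\in\mathcal F_r$ with target $f_A$,*
$$f_A(x)\,g^{(r)}(x)\ge\frac1{28k}\qquad\text{for all }x\in\mathcal X.$$

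So $g^{(r)}$ makes no mistakes, and $28k\,g^{(r)}$ has zero hinge loss. The width does not depend on $r$. By Hoeffding's inequality, fresh mini-batches of size $r\cdot\mathrm{poly}(n,q,\log\frac1\delta)$ supply the required accuracy with probability $1-\delta$.

The relation $2\eta\lambda=1$ is the one used in the first step of [11]. For learned embeddings, the hierarchy also holds with no regularization.

**Theorem 3.** *There is a family $\mathcal F_r'$ of distributions labeled by $k$-sparse parities for which Theorem 1 holds, together with the following. Let $q\ge Ck^2\log(k/\delta)$ and draw each $u_i$ uniformly from $[-\frac1{7q},\frac1{7q}]$. Initialize the first layer in any way that puts all pre-activations in $(0,\frac1{16k^2}]$. Run $r$ gradient steps on its weights and biases, with $\lambda=0$, $\eta=28qn^2r/k$ and $\tau\le1/(qn^4r^2)$. With probability at least $1-\delta$, for every $\mathcal D\in\mathcal F'_r$, some linear predictor of norm at most $3k^{3/2}$ on the hidden layer has zero hinge loss.*

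Finally, the hierarchy cannot be much taller than the one we construct.

**Theorem 4.** *A method making $Q$ queries of accuracy $\tau$, in any number of rounds, can be simulated on every distribution over $\mathcal X\times\mathcal Y$ in at most $1+13(n+1)/\tau^2$ rounds. Each round has at most $Q$ queries of accuracy $\tau/3$.*

At accuracy $\tau$, Theorems 1 and 2 separate all levels in our range up to $\tau^{-2}/\mathrm{poly}(n)$. Theorem 4 rules out such separations above $O(n\tau^{-2})$. At the top of our range of $k$ and $r$, the remaining factor $\mathrm{poly}(n)$ is polylogarithmic in $1/\tau$.

## 4 Proof of Theorem 1

We begin with a bound for fixed embeddings that involves no norms.

**Lemma 2.** *Let $\mathcal A$ be a collection of $M$ subsets of $[n]$. For every $\Psi:\mathcal X\to\mathbb R^N$,*
$$\frac1M\sum_{A\in\mathcal A}\ \inf_w\ \mathbb E_U\,\ell\big(f_A,\langle w,\Psi\rangle\big)\ge1-3\Big(\frac{N^2}M\Big)^{1/3}.$$

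*Proof.* Fix a vector $w_A$ for each $A$. Let $\mu>0$ and $R=(NM)^{1/6}$. For a positive definite $\Sigma$, put
$$\alpha(x)=\frac{R}{\max\{R,\|\Sigma^{-1/2}\Psi(x)\|\}}\in(0,1].$$
The continuous map $\Sigma\mapsto\mu I+\mathbb E[\alpha^2\Psi\Psi^\top]$ sends the compact convex set $\{\mu I\preceq\Sigma\preceq\mu I+\mathbb E\Psi\Psi^\top\}$ into itself. Take a fixed point $\Sigma$, by Brouwer's theorem, and let $\varphi=\alpha\Sigma^{-1/2}\Psi$. Then
$$\mathbb E\,\varphi\varphi^\top=I-\mu\Sigma^{-1},\qquad \mathbb E\|\varphi\|^2\le N.$$
Also $\|\varphi\|\le R$, with equality wherever $\alpha<1$. Hence $\mathbb E\alpha\ge1-N/R^2$.

Let $m_A=\mathbb E[f_A\varphi]$ and $\delta_A=R\|m_A\|$. Bessel's inequality gives $\sum_A\|m_A\|^2\le N$, so the average of $\delta_A$ is at most $R\sqrt{N/M}$. If $\delta_A\le1$, the function
$$\beta=\alpha\,\frac{1-f_A\langle m_A,\varphi\rangle}{1+\delta_A}$$
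takes values in $[0,1]$ and has mean at least $1-N/R^2-2\delta_A$. Moreover,
$$(1+\delta_A)\,\mathbb E[\beta f_A\Psi]=\Sigma^{1/2}\big(I-\mathbb E\varphi\varphi^\top\big)m_A=\mu\Sigma^{-1/2}m_A,$$
and this vector has norm at most $\sqrt{\mu N}$. Since $\ell(y,\hat y)\ge\beta(1-y\hat y)$,
$$\mathbb E\,\ell(f_A,\langle w_A,\Psi\rangle)\ge1-N/R^2-2\delta_A-\sqrt{\mu N}\,\|w_A\|.$$
This holds trivially when $\delta_A>1$. Average over $A$ and let $\mu\to0$. The claim follows from $N/R^2=R\sqrt{N/M}=(N^2/M)^{1/3}$. ∎

*Proof of Theorem 1.* Draw a random chain. Let $\tilde x=(x,1)$ and $M=\binom{n/2}k\ge n^{0.9k}$. Apart from Lemma 1, we use only the following properties of the construction.

- The $v_t$ are independent, and each of $S_1,\dots,S_r$ is uniform over at least $M$ sets.
- We have $h_t=\chi_t\langle c_t,\tilde x\rangle$, where $c_t$ is determined by $v_1,\dots,v_{t+1}$ and $\gamma\|c_t\|_1\le1/n$. The sign function $\chi_0$ is fixed, and $\chi_t=\pm f_{S_t}$ is determined by $v_t$ for $t\ge1$.

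Write $\langle\cdot,\cdot\rangle_*$ for the inner product of functions under the uniform distribution on $\mathcal X\times\mathcal Y$. For an admissible chain, $\mathcal D$ has density $1+yf_A+\gamma yh+\gamma f_Ah$ with respect to that distribution.

For any chain, define a *reference run* by answering each query $\phi$ of round $p$ with
$$\Big\langle\phi,\ 1+\gamma y\sum_{t<p}h_t\Big\rangle_*.$$
We may assume that the method respects its budgets on all sequences of answers. The reference answer depends on the chain only through $v_1,\dots,v_p$. So the queries of round $p$ are independent of $v_p,\dots,v_r$, and the output after $r-1$ rounds is independent of $A$. For an admissible chain, the true expectation exceeds the reference answer by
$$\Delta(\phi)=\langle\phi,yf_A\rangle_*+\gamma\sum_{t=p}^{r-1}\langle\phi,yh_t\rangle_*+\gamma\sum_{t=0}^{r-1}\langle\phi,f_Ah_t\rangle_*.$$
We use this formula to define $\Delta$ for all chains.

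Suppose that $F_1,\dots,F_{n+1}$ are bounded by $1$, and that $S$ is independent of them and uniform over at least $M$ sets. By Bessel's inequality,
$$\mathbb E\max_j|\langle F_j,f_S\rangle_*|\le\Big(\sum_j\mathbb E\langle F_j,f_S\rangle_*^2\Big)^{1/2}\le\sqrt{\frac{n+1}M}.$$
Condition on $v_1,\dots,v_{p-1}$ and the method's coins. Apply this bound to the first sum in $\Delta$ with $F_j=\phi y\tilde x_j$ and $S=S_t$. Apply it to the second with $F_j=\phi\chi_t\tilde x_j$ and $S=A$. Taking the maximum over $j$ makes it harmless that $c_t$ may depend on $S$. The remaining term has expected absolute value at most $M^{-1/2}$. Therefore
$$\mathbb E|\Delta(\phi)|\le\frac{1+2r\sqrt{n+1}/n}{\sqrt M}\le\frac r{\sqrt M}.$$

In the real run, give the reference answer whenever it is valid, and the true expectation otherwise. The probability that the chain is admissible and the two runs differ is at most
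$$\frac1\tau\,\mathbb E\sum_\phi|\Delta(\phi)|\le\frac{n^{k/3}\,r}{\sqrt M}\le n^{-k/15},$$
where the sum is over the queries of the reference run. In the Gaussian version, add independent noise to the reference answers and count it among the coins. Couple the runs query by query. Gaussians of variance $\tau^2$ whose means differ by $\Delta$ have total variation distance at most $|\Delta|/\tau$, so the same bound holds.

Now consider the output of the reference run, which is independent of $A$. In case (a), we have $|\mathbb E_U[\hat ff_A]|\le1/n$ except with probability $n^2/M$. For an admissible chain, (2) then gives $\mathbb E_{\mathcal D}[y\hat f]\le2/n$, as required.

In case (b), the optimal loss under uniform inputs is at most $1$. By Lemma 2 and Markov's inequality, it is at least $1-1/n$ except with probability $3n(N^2/M)^{1/3}$. Passing from $U$ to $\mathcal D$ multiplies the loss by at least $1-1/n$.

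In both cases, the probability that the chain is admissible and the conclusion fails is at most $1/(2n)$. By Lemma 1, some admissible chain has failure probability at most $1/n$. ∎

The proof also allows queries that ignore the label to be made at any time, without counting as rounds. Their reference answers reveal nothing, and only the last sum in $\Delta$ is present. So unsupervised pretraining through such queries does not help either.

## 5 Proof of Theorem 2

The argument has two parts.

**One key per step.** If a neuron has weights $\pm3v_t$, its possible pre-activations are spaced $6$ apart. Exactly one of them falls in the window where $\sigma'=1$. The neuron therefore sees a single level set of $\langle v_t,x\rangle$, on which the mask $\chi_t$ is constant. Its gradient is a multiple of $v_{t+1}$, and weight decay erases $v_t$.

**The last step.** The value of the mask alternates from one level set to the next, and the bias decides which level set a neuron sees. After step $r$, the neurons are ramps in $\sum_{j\in A}x_j$ whose directions alternate with the bias. Their sum is a wave that agrees with the parity.

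The proofs of Lemmas 4 and 5 are in the appendix.

### 5.1 One Key per Step

Fix $\mathcal D\in\mathcal F_r$ and let $\nu_i=\operatorname{sign}(u_i)$. Since $|g^{(t)}|\le6/7$, the hinge loss is always in its linear part. As $2\eta\lambda=1$, the update is
$$w_i^{(t+1)}=\frac{3\nu_i}\gamma\,\mathbb E_{\mathcal D}\Big[y\,\sigma'\big(\langle w_i^{(t)},x\rangle+b_i\big)\,x\Big]-\eta e_i^{(t+1)},\qquad\|\eta e_i^{(t+1)}\|\le21n^{-3/2}.\tag{3}$$
We first compute the expectation when $\sigma'$ selects a level set of a key.

**Lemma 3.** *Let $1\le t<r$ and $|m|\le k$, and let $G$ be the indicator of $\langle v_t,x\rangle=2m$. Then*
$$\mathbb E_{\mathcal D}[y\,G(x)\,x]=\gamma\,(-1)^m\pi_K(m)\,v_{t+1}.$$

*Proof.* We use (2). For $t'\neq t$ and any $j$, every monomial of $h_{t'}x_j$ contains a variable outside $S_t$, since $|S_{t'}\setminus S_t|\ge3$. The same is true of $f_Ax_j$. These terms vanish, because $G$ depends only on the coordinates in $S_t$.

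Where $G=1$, we have $\chi_t=(-1)^{K/2-m}=(-1)^m$. Since $S_{t+1}$ is disjoint from $S_t$, we have $\mathbb E_U[G\langle v_{t+1},x\rangle x]=P_K(m)v_{t+1}$. Dividing by $P_K(0)$ finishes the proof. ∎

At initialization, the full parity $\chi_0$ plays the role of the mask.

**Lemma 4.** *Let $\omega\in\{\pm1\}^n$ and $|m|\le k$, and let $G$ be the indicator of $\langle\omega,x\rangle=2m$. For some sign $\epsilon$,*
$$\big\|\gamma^{-1}\mathbb E_{\mathcal D}[y\,G(x)\,x]-\epsilon\,\pi_n(m)\,v_1\big\|\le17n^{-1/4}.$$

Let $m_i=\lfloor b_i/6\rfloor$, so that $|m_i|\le k$. Call neuron $i$ *good* if $b_i$ is at distance at least $\xi=1/(20k)$ from $6\mathbb Z$. By (1), both $\pi_n(m_i)$ and $\pi_K(m_i)$ lie in $[1-\frac1{2k^3},1]$. The next lemma says that a good neuron near a key sees essentially one level set.

**Lemma 5.** *Let $i$ be good, $v$ a key, $\epsilon$ a sign and $\pi\in[1-\frac1{2k^3},1]$. If $\|w-3\epsilon\pi v\|\le n^{-1/5}$, then $\sigma'(\langle w,x\rangle+b_i)$ equals the indicator of $\langle v,x\rangle=-2\epsilon m_i$, outside a set of uniform measure at most $e^{-n^{1/4}}$.*

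**Lemma 6.** *For every good neuron $i$ and every $2\le t\le r$,*
$$\big\|w_i^{(t)}-3\nu_i(-1)^{m_i}\pi_K(m_i)\,v_t\big\|\le1/n.$$

*Proof.* Write $w_i^{(0)}=3\omega$. Since $\langle\omega,x\rangle$ is even, the initial pre-activation lies in $(0,6)$ exactly when $\langle\omega,x\rangle=-2m_i$. By (3) and Lemma 4, $w_i^{(1)}$ is within $51n^{-1/4}+21n^{-3/2}\le n^{-1/5}$ of $\pm3\pi_n(m_i)v_1$.

Suppose that $1\le t<r$ and that $w_i^{(t)}$ satisfies the hypothesis of Lemma 5 with $v=v_t$. Replace $\sigma'$ in (3) by the indicator from that lemma. By (2), this changes the result by at most
$$6\sqrt n\,\gamma^{-1}e^{-n^{1/4}}\le n^{-2},$$
where we used $\gamma^{-1}\le n^{3+k/40}$ and $k\le n^{1/20}$. The expression in Lemma 3 is even in $m$. Hence $w_i^{(t+1)}$ is within $n^{-2}+21n^{-3/2}\le1/n$ of $3\nu_i(-1)^{m_i}\pi_K(m_i)v_{t+1}$. This proves the claim for $t+1$, and restores the hypothesis if $t+1<r$. ∎

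Errors do not accumulate in this induction, which is why the accuracy need only scale as $r^{-1/2}$.

### 5.2 The Last Step

Let $s=\sum_{j\in A}x_j$, an odd integer in $[-k,k]$. Since $k\equiv1\pmod4$, we have $f_A(x)=(-1)^{(s-1)/2}$. The ideal contribution of neuron $i$ after step $r$ is
$$Z_i(s)=\nu_i\,\sigma\big(3\nu_i(-1)^{m_i}s+b_i\big).$$

**Lemma 7.** *For every odd $s\in[-k,k]$, the expectation of $Z_i(s)$ over the initialization is $\frac3{4k}(-1)^{(s-1)/2}$.*

*Proof.* Averaging over $\nu_i$ and then over $b_i$ gives
$$\mathbb EZ_i(s)=\frac1{24k}\int_{-6k}^{6k}(-1)^{\lfloor b/6\rfloor}\big(\sigma(b+3s)-\sigma(b-3s)\big)\,db.$$
Both this expression and the claimed value are odd in $s$, so assume $s>0$. Write the difference as $\int_{-3s}^{3s}\sigma'(b+\theta)\,d\theta$ and exchange the integrals. Since $[-\theta,6-\theta]\subseteq[-6k,6k]$, we obtain
$$\mathbb EZ_i(s)=\frac1{24k}\int_{-3s}^{3s}\Lambda(\theta)\,d\theta,\qquad\Lambda(\theta)=\int_{-\theta}^{6-\theta}(-1)^{\lfloor b/6\rfloor}\,db.$$
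We have $\Lambda(\theta)=6-2|\theta|$ on $[-6,6]$, and $\Lambda(\theta+6)=-\Lambda(\theta)$. So the integral of $\Lambda$ over $[6j-3,6j+3]$ is $18(-1)^j$. Summing over $|j|\le(s-1)/2$ gives $18(-1)^{(s-1)/2}$. ∎

*Proof of Theorem 2.* Each neuron fails to be good with probability $\xi/3=1/(60k)$. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-\delta$:

- the fraction of neurons that are not good is at most $1/(30k)$;
- for all $k+1$ values of $s$, the average $\frac1q\sum_iZ_i(s)$ is within $1/(5k)$ of its expectation.

These events do not depend on $\mathcal D$. By Lemma 6, every good neuron satisfies, for all $x$,
$$\big|\langle w_i^{(r)},x\rangle-3\nu_i(-1)^{m_i}s\big|\le\frac{3k}{2k^3}+\frac1{\sqrt n}\le\frac1{10k}.$$
The activation is $1$-Lipschitz, and the activation of any other neuron is off by at most $6$. With Lemma 7, this gives
$$\Big|7g^{(r)}(x)-\frac3{4k}f_A(x)\Big|\le\frac1{10k}+\frac6{30k}+\frac1{5k}=\frac1{2k}.$$
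Therefore $f_A(x)g^{(r)}(x)\ge1/(28k)$. ∎

## 6 Proof of Theorem 3

Without weight decay, the gradient itself has to erase the previous key. We first modify the family so that it does, and then follow the training.

**The family.** Use chains whose keys have $k$ nonzero entries in place of $K$. Let $\tilde x=(x,1)$ and $G_0\equiv1$. For $1\le t<r$, let $G_t$ be the indicator of $\langle v_t,x\rangle>0$, and let
$$\Gamma_t=\mathbb E_U[\chi_tG_t\,\tilde x\tilde x^\top].$$
After flipping the signs of coordinates, $2G_t-1$ is the majority of $k$ bits. For $k\equiv1\pmod 4$, its Fourier coefficients on sets of size $k$, $k-1$ and $k-2$ are $P_{k-1}(0)$, $0$ and $-P_{k-1}(0)/(k-2)$ [23, Section 5.3].

So $\Gamma_t$ has diagonal entries $\mu=P_{k-1}(0)/2$. Its off-diagonal entries are $-\mu/(k-2)$ within $S_t\times S_t$, and zero elsewhere. Its eigenvalues are $\mu$, $\mu\frac{k-1}{k-2}$ and $-\frac\mu{k-2}$. Hence $\Gamma_t^{-1}$ exists and has operator norm at most $3k^{3/2}$.

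Put $z_0=0$, $z_t=(v_t,0)$ for $1\le t<r$, and $z_r=(v_r,3k)$. Redefine $\gamma=1/(n^2r)$, $\chi_0\equiv1$ and $h_t=\chi_t\langle c_t,\tilde x\rangle$, where
$$c_0=z_1,\qquad c_t=\Gamma_t^{-1}\big(z_{t+1}-z_t-\mathbb E_U[h_0G_t\tilde x]\big)\quad(1\le t<r).$$
Bessel's inequality gives $\|\mathbb E_U[h_0G_t\tilde x]\|\le\sqrt k$. Hence $\|c_t\|\le18k^{5/2}$ and $\|c_t\|_1\le n$.

The second admissibility condition now always holds. The first holds with probability at least $3/4$, by the proof of Lemma 1, and it implies $\mathbb E_U[f_Ah]=0$. Define $\mathcal F_r'$ from the admissible chains as before. All the properties used in Section 4 hold, so Theorem 1 applies. As in Lemma 3, only $h_0$ and $h_t$ correlate with $G_t\tilde x$. By the choice of $c_t$,
$$\mathbb E_{\mathcal D}[y\,G_t(x)\,\tilde x]=\gamma\,(z_{t+1}-z_t)\qquad(0\le t<r).\tag{4}$$

**The trajectory.** Again $|g^{(t)}|\le6/7$. The number $a_i=\eta\gamma u_i$ is uniform in $[-4/k,4/k]$. Consider a neuron with $a_i\ge1/k$. We claim that after $t\le r$ steps, its pre-activation on every $x$ differs from $a_i\langle z_t,\tilde x\rangle$ by at most
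$$\frac1{16k^2}+t\eta\tau(n+1)\le\frac1{8k^2}.$$
At $t=0$ this holds by assumption, and $\sigma'=G_0$. For $1\le t<r$ we have $1/k\le|a_i\langle z_t,\tilde x\rangle|\le4$, so the claim implies $\sigma'=G_t$. In both cases, (4) shows that the next step adds $a_i(z_{t+1}-z_t)$ to $(w_i,b_i)$, up to $\eta\tau$ in each coordinate. The claim follows by induction.

**The readout.** If $j$ of the bits in $A$ equal $1$, then $\langle z_r,\tilde x\rangle=\kappa_j:=2k+2j$ and $f_A(x)=-(-1)^j$. For $0\le j\le k$ let
$$\psi_j(x)=\min\{\langle z_r,\tilde x\rangle,\kappa_j\}=\frac{\kappa_j}6\,\sigma\Big(\frac6{\kappa_j}\langle z_r,\tilde x\rangle\Big).$$
The difference $\psi_j-\psi_{j-1}$ is twice the indicator of $\langle z_r,\tilde x\rangle\ge\kappa_j$. Therefore
$$f_A=-\frac{\psi_0}{2k}+\sum_{j=1}^k(-1)^{j-1}(\psi_j-\psi_{j-1})=\sum_{j=0}^kd_j\,\sigma\Big(\frac6{\kappa_j}\langle z_r,\tilde x\rangle\Big),\qquad|d_j|\le\frac{4k}3.$$

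The $k+1$ intervals $|a-6/\kappa_j|\le1/(32k^3)$ are disjoint and lie in $[1/k,4/k]$. Each contains $a_i$ with probability $1/(128k^2)$. So with probability at least $1-\delta$, each contains some $a_i$. Such a neuron computes $\sigma(\frac6{\kappa_j}\langle z_r,\tilde x\rangle)$ up to an error of $\frac{4k}{32k^3}+\frac1{8k^2}=\frac1{4k^2}$.

Give one neuron from interval $j$ the weight $2d_j$, and give all others weight zero. As $\sum_j|d_j|\le2k^2$, the resulting predictor is everywhere within $1$ of $2f_A$. It has zero hinge loss and norm at most $\frac83k\sqrt{k+1}\le3k^{3/2}$. ∎

## 7 Proof of Theorem 4

Fix the method's coins. Maintain a guess $\mathcal P$ for $\mathcal D$, initially uniform on $\mathcal X\times\mathcal Y$. Run the method to completion, answering each query $\phi$ by $\mathbb E_{\mathcal P}\phi$. Then submit all the queries of this run in one round, with accuracy $\theta=\tau/3$.

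If every answer is within $2\theta$ of the guessed one, the run was valid for $\mathcal D$, and we return its output. Otherwise, after possibly negating a query, we have found $\phi$ with $\mathbb E_{\mathcal D}\phi-\mathbb E_{\mathcal P}\phi>\theta$. Replace $\mathcal P$ by $\mathcal P'\propto\mathcal Pe^{\theta\phi}$ and repeat. By Hoeffding's lemma,
$$\mathrm{KL}(\mathcal D\|\mathcal P')-\mathrm{KL}(\mathcal D\|\mathcal P)=\ln\mathbb E_{\mathcal P}e^{\theta\phi}-\theta\,\mathbb E_{\mathcal D}\phi\le-\frac{\theta^2}2=-\frac{\tau^2}{18}.$$
The divergence starts at no more than $(n+1)\ln2$ and stays nonnegative. So there are at most $13(n+1)/\tau^2$ updates. ∎

## 8 Discussion and Future Work

The separation of [11] is the bottom level of a strict hierarchy. On $\mathcal F_r$, a small depth-two network uses exactly the least possible number of steps, and additional width or depth cannot save even one of them.

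Two limits of the result should be kept in mind. The lower bound assumes some inaccuracy in the gradients, although an exponentially small amount suffices. Some assumption of this kind is needed, since sufficiently precise mini-batch gradients expose individual examples [3], and Gaussian elimination then finds the parity. Also, our distributions are designed for the purpose, and the step size is matched to the family.

Several questions remain. Our steps are large relative to the weights, and we do not know whether gradient flow on a depth-two network solves problems that need as many rounds. We also do not know whether there is a distribution-free hierarchy, whose bottom level would be a separation like that of [5]. Finally, it would be useful to identify properties of natural data that force many rounds of training.

## A Additional Proof Details

*Proof of Lemma 1.* Fix distinct $t'\in[r]$ and $t\in[r-1]$, and condition on $S_t$. Draw the elements of $S_{t'}$ one at a time. If $|S_{t'}\setminus S_t|\le2$, then at least $k-2$ of the first $k$ elements lie in $S_t$. This has probability at most
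$$\binom k2\Big(\frac{2K}n\Big)^{k-2}\le k^2n^{-(k-2)/2}.$$
There are at most $r^2\le n^{k/10}$ pairs, so the first condition fails with probability at most $1/4$. The same estimate holds for keys with $k$ nonzero entries.

Now fix $x$. For $t\le r-2$, the term $h_t(x)$ is determined by $v_1,\dots,v_{t+1}$ and is linear in the symmetric random vector $v_{t+1}$. These terms therefore form a martingale difference sequence bounded by $n$. By Azuma's inequality, their sum exceeds $2n\sqrt{nr}$ in absolute value with probability at most $2e^{-2n}$. A union bound over $x$ shows that, with probability at least $3/4$,
$$\max_x|h(x)|\le2n\sqrt{nr}+n\le n^2\sqrt r.$$
This is the second condition. ∎

*Proof of Lemma 4.* We use (2), starting with the term $h_0$. Where $G=1$, exactly $n/2-m$ of the products $\omega_jx_j$ are negative. So $\chi_0$ equals a constant sign $\epsilon$ there. Given $G=1$, these products are exchangeable, and their pairwise correlation $c$ satisfies $n+n(n-1)c=4m^2$. Thus $|c|\le2/n$, and
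$$\mathbb E_U[xx^\top\mid G=1]=(1-c)I+c\,\omega\omega^\top.$$
It follows that
$$\mathbb E_U[h_0Gx]=\epsilon\,\pi_n(m)\big(v_1+c\,(\langle\omega,v_1\rangle\omega-v_1)\big).$$
This is within $\frac2n(K\sqrt n+\sqrt K)\le16n^{-1/4}$ of $\epsilon\pi_n(m)v_1$.

For the remaining terms, note that $|\mathbb E_U[Gf_S]|$ depends only on $|S|$. By Parseval's identity it is at most $\binom n{|S|}^{-1/2}$. For each $j$, the polynomial $(\gamma^{-1}f_A+\sum_{t\ge1}h_t)\,x_j$ has monomials of degree between $k-1$ and $K+2$. The absolute values of its coefficients sum to at most $\gamma^{-1}+rn\le2n^3r$. Since $\binom n{k-1}\ge n^{0.9(k-1)}$, these terms contribute a vector of norm at most
$$\sqrt n\cdot2n^3r\cdot n^{-0.45(k-1)}\le n^{-1/4}.$$
Adding the two bounds proves the lemma. ∎

*Proof of Lemma 5.* Write $w=3\epsilon\pi v+e$. By Hoeffding's inequality,
$$\Pr_U\big[|\langle e,x\rangle|>\xi/2\big]\le2\exp\big(-\xi^2n^{2/5}/8\big)\le e^{-n^{1/4}}.$$
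Take any $x$ outside this event. Since $K$ is even, $\epsilon\langle v,x\rangle=2j$ for an integer $j$, and the pre-activation is within $\xi/2$ of $6\pi j+b_i$.

If $|j+m_i|\le1$, then $|6\pi j-6j|\le3(k+1)/k^3<\xi/2$. As neuron $i$ is good, $b_i-6m_i\in[\xi,6-\xi]$. Hence $6\pi j+b_i$ lies in $(\xi/2,6-\xi/2)$ for $j=-m_i$. It exceeds $6+\xi/2$ for $j=-m_i+1$, and is below $-\xi/2$ for $j=-m_i-1$. By monotonicity in $j$, the pre-activation lies in $(0,6)$ exactly when $j=-m_i$. ∎
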